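# Rooted Hyperbolic Diffusion Distance and a Hellinger Gap Theorem for Gromov Hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperbolic diffusion distance of Lin, Coifman, Mishne and Talmon compares diffusion densities across scales in order to recover a hierarchy, but its distortion grows with the depth of the hierarchy. We replace its diffusion by a time-averaged random walk conditioned to reach a root. For every $0<\alpha\le1$, the resulting distance recovers the $\alpha$-th power of the graph distance with distortion independent of the size of the graph; at $\alpha=1$ the scales are combined by a maximum. This holds on all finite trees and, under a local regularity condition satisfied by simple random walk in bounded degree, on all finite $\delta$-hyperbolic graphs. For $\alpha>1/2$ we prove the converse: bounded distortion forces bounded hyperbolicity. The converse comes from a gap theorem. If any nearest-neighbor Markov chain on a connected, locally finite graph brings the densities of all adjacent vertices within Hellinger distance $1/(400\sqrt T)$ at a single time scale $T$, then the graph is Gromov hyperbolic. The exponent $1/2$ is optimal, and hyperbolic graphs of bounded degree attain the rate $1/T$.

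## 1 Introduction

Many data sets are organized by a hierarchy, and their distances resemble those of a tree. Gromov hyperbolicity quantifies this resemblance (Gromov, 1987) and motivates representing such data in hyperbolic space (Sarkar, 2011; Nickel & Kiela, 2017). Usually only local affinities are observed, and the large-scale distances must be inferred from them.

Lin et al. (2023) approached this problem with diffusion geometry (Coifman & Lafon, 2006). Their hyperbolic diffusion distance (HDD) aggregates Hellinger distances between diffusion densities at dyadic times. Building on Leeb & Coifman (2016), they relate HDD to a power of the tree distance under pointwise heat kernel bounds. Their argument concerns times at most one and a distance truncated at one, so it does not control deep hierarchies. Two questions remain. Can a distance of this form recover a whole hierarchy, with constants independent of its size? And does successful recovery show that the data are hierarchical?

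We answer both questions for a modified diffusion. The answers depend on how fast the densities of adjacent vertices approach each other in Hellinger distance. On the Euclidean lattice, simple random walk has the central limit rate $T^{-1/2}$ after time averaging. We show that no nearest-neighbor chain improves on this rate unless the graph is hyperbolic. On hyperbolic graphs of bounded degree, one explicit chain reaches the rate $T^{-1}$. This parallels Gromov's theorem that a subquadratic isoperimetric inequality is linear and characterizes hyperbolic groups.

The closest work on the positive side is Ancona's theory of conditioned walks on hyperbolic graphs (Ancona, 1988; Blachère et al., 2011; Gekhtman et al., 2021), together with the flows of measures that Mineyev (2001) and Alvarez & Lafforgue (2017) build from geodesics. Our recovery proof uses their idea that flows toward a common point merge. Good embeddings of bounded-degree hyperbolic graphs are already known to exist (Bonk & Schramm, 2000); the issue here is whether a diffusion distance provides one.

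On the converse side, Gerasimov & Potyagailo (2025) characterize hyperbolic groups by the probability that a conditioned symmetric walk avoids a ball centered on a geodesic. Our criterion involves no group, symmetry or geodesics, and needs only one time scale. To our knowledge, it is new.

Our contributions are the following. First, we prove the gap theorem for arbitrary nearest-neighbor chains on connected, locally finite graphs (Theorem 2). Second, we show that the rooted HDD has size-independent distortion on all finite trees and on hyperbolic graphs with a regular diffusion operator (Theorem 1), and that hyperbolicity is necessary for exponents above $1/2$ (Theorem 3). Third, we give a finite-sample guarantee for compactly supported affinities on samples from a locally doubling measure on a hyperbolic space (Theorem 4).

## 2 Background

**Graphs and Gromov Hyperbolicity.** Throughout, $G=(\mathcal X,\mathcal E)$ is a connected, locally finite graph with at least two vertices, and $d$ is its shortest path distance with unit edge lengths. We write $x\sim y$ for adjacency, $[x,y]$ for a geodesic, and $B(x,r)$ for a closed ball. The Gromov product is $(x|y)_u=\frac12(d(x,u)+d(y,u)-d(x,y))$. The hyperbolicity constant $\delta=\delta(G)\in[0,\infty]$ is the least number such that
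$$
(x|z)_u\ge\min\{(x|y)_u,(y|z)_u\}-\delta\qquad\text{for all }x,y,z,u. \tag{1}
$$
The graph is *hyperbolic* if $\delta<\infty$. Trees have $\delta=0$. If (1) holds in a metric space for one base point $u$, then it holds for every base point with twice the constant (Gromov, 1987, §1.1).

**Diffusion Geometry.** A *local operator* is a row-stochastic matrix $\mathbf Q$ with $\mathbf Q(x,y)=0$ whenever $d(x,y)>1$. A vertex $o$ is *absorbing* if $\mathbf Q(o,o)=1$. A *diffusion operator* $\mathbf P$ is a local operator with $\mathbf P(x,y)>0$ whenever $x\sim y$. From a symmetric affinity matrix $\mathbf W$, one is obtained by
$$
\mathbf P=\mathbf D^{-1}\widetilde{\mathbf W},\qquad \widetilde{\mathbf W}=\mathbf S^{-1}\mathbf W\mathbf S^{-1}, \tag{2}
$$
where $\mathbf S$ and $\mathbf D$ are the diagonal matrices of row sums of $\mathbf W$ and $\widetilde{\mathbf W}$.

For an integer $m\ge2$ and $p\in(0,1]$, we call $\mathbf P$ *$(m,p)$-regular* if
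$$
\mathbf P^m(x,\cdot)\ge p\,\mathbf P(y,\cdot)\qquad\text{whenever }x\sim y. \tag{3}
$$
Simple random walk on a graph of maximal degree $\Delta$ is $(2,1/\Delta)$-regular. The condition also allows the dense neighborhood graphs of Section 6.

**Hellinger Distance.** For probability vectors, let $\mathrm H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2\le\sqrt2$ and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1\le \mathrm H(\mu,\nu)$. Neither distance increases under a stochastic matrix. The function $\mathrm H^2$ is jointly convex and subadditive over product measures.

**Poincaré Half-Space.** In $\mathbb H^{n+1}=\mathbb R^n\times(0,\infty)$, two points $(\mathbf a,s)$ and $(\mathbf b,s)$ of equal height are at distance $2\sinh^{-1}(\|\mathbf a-\mathbf b\|_2/2s)$.

## 3 Problem Formulation

In *graph embedding*, we are given a diffusion operator on a finite graph and seek a distance $D$ for which the distortion
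$$
\max_{x\ne y}\frac{D(x,y)}{d(x,y)^\alpha}\Big/\min_{x\ne y}\frac{D(x,y)}{d(x,y)^\alpha} \tag{4}
$$
is bounded independently of the size of the graph. Exponents close to one matter most. In *hierarchical distance recovery*, the graph comes from affinities between samples, and the target is the distance in a latent space.

The original HDD does not meet this requirement. Take a tree of maximal degree $\Delta$ with Laplacian $\mathbf L$, and the densities $e^{-t\mathbf L}(x,\cdot)$ at $t=2^{-k}$. For $t\le1/(4\Delta)$, each density keeps mass at least $e^{-1/4}$ at its starting vertex. Once such a scale is included, HDD is bounded below on distinct vertices. It is also bounded above by a geometric series, so its distortion tends to infinity with the diameter. Long times face another obstacle: the infinite 3-regular tree has nonconstant bounded harmonic functions, so the densities of adjacent vertices never merge. We therefore change the operator.

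## 4 Rooted Hyperbolic Diffusion Distance

Fix a diffusion operator $\mathbf P$ and any vertex $o$. Let $\tau$ be the hitting time of $o$ by the $\mathbf P$-walk, and set $h(x)=\mathbb E_x[2^{-\tau}]>0$. Then $h(o)=1$, and $h=\frac12\mathbf Ph$ away from $o$. The *rooted operator* is
$$
\mathbf Q(x,y)=\frac{\mathbf P(x,y)h(y)}{2h(x)}\quad(x\ne o),\qquad \mathbf Q(o,o)=1. \tag{5}
$$
It describes the walk that is killed with probability $1/2$ at each step and conditioned to reach $o$. This classical Doob transform also underlies randomized shortest paths (Saerens et al., 2009).

The remaining definitions apply to any local operator $\mathbf Q$. For an integer $T\ge1$, define the probability weights and densities
$$
w_T(t)=\frac2{T+1}\sin^2\frac{\pi(t+1)}{T+1}\quad(0\le t<T),\qquad 
\phi_x^T=\sum_{t=0}^{T-1}w_T(t)\,\mathbf Q^t(x,\cdot). \tag{6}
$$
The averaging makes the density insensitive to a short delay. Put
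$$
\mathrm H_T(x,y)=\mathrm H(\phi_x^T,\phi_y^T),\qquad \eta(T)=\sup_{x\sim y}\mathrm H_T(x,y).
$$

Now suppose that $G$ has $n$ vertices. Let $K=\lceil\log_2\operatorname{diam}G\rceil$ and $T_k=2^{K-k}$ for $0\le k\le K$. We use the half-space coordinates of Lin et al. (2023),
$$
\hat{\mathbf x}^k=\Big(\sqrt{\phi_x^{T_k}},\ 2^{k\alpha-2}\Big)\in\mathbb H^{n+1},
$$
and define
$$
D_\alpha(x,y)=2^{K\alpha}\sum_{k=0}^K d_{\mathbb H^{n+1}}(\hat{\mathbf x}^k,\hat{\mathbf y}^k)\quad(0<\alpha<1),\qquad
D_1(x,y)=2^{K}\max_{k} d_{\mathbb H^{n+1}}(\hat{\mathbf x}^k,\hat{\mathbf y}^k). \tag{7}
$$
We write $\Lambda_\alpha$ for the distortion (4) of $D_\alpha$. When $\mathbf Q$ is given by (5), we call $D_\alpha$ the *rooted HDD*.

> **Algorithm 1: Rooted HDD**
>
> **Input:** a diffusion operator $\mathbf P$, a vertex $o$, and $\alpha\in(0,1]$.
>
> 1. Solve $(\mathbf I-\mathbf P/2)g=e_o$ and set $h=g/g(o)$.
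> 2. Form $\mathbf Q$ by (5).
> 3. Compute the densities (6) for $T=1,2,4,\dots,2^K$.
> 4. Return the distances (7).

The next statement reduces recovery to a bound on $\eta$. Its proof is in Appendix A.

**Proposition 1.** *For every local operator on a finite graph and every $0<\alpha\le1$, we have $D_\alpha\ge d^\alpha/2$. If $\eta(T)\le B/T$ for all $T$, then $D_1\le4Bd$, and*
$$
D_\alpha\le\frac{C}{\alpha(1-\alpha)}(Bd)^\alpha\qquad(0<\alpha<1),
$$
*where $C$ is an absolute constant.*

## 5 Theoretical Justification

Walks that head toward a common root in a hyperbolic graph soon follow the same route, one slightly behind the other. This yields the rate $1/T$.

**Theorem 1 (recovery).** *Let $\mathbf Q$ be the rooted operator of a diffusion operator $\mathbf P$, with any root. Then $\eta(T)\le B/T$ for all $T\ge1$ in each of the following cases.*

*(a) $G$ is a tree, with arbitrary finite degrees, and $B=16$.*

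*(b) $G$ is hyperbolic, $\mathbf P$ is $(m,p)$-regular, and $B=\exp(C_{m,p}(\delta+1))$.*

*If $G$ is also finite, then $\Lambda_1\le8B$, and $\Lambda_\alpha\le CB^\alpha/(\alpha(1-\alpha))$ for $0<\alpha<1$.*

The main theorem shows that a much weaker estimate already forces hyperbolicity. It assumes no reversibility, degree bound, or lower bound on transition probabilities.

**Theorem 2 (gap theorem).** *Let $\mathbf Q$ be any local operator on $G$, let $R\ge1$ be an integer, and let $w$ be any probability distribution on $\{0,\dots,R\}$. Put $\mu_x=\sum_tw(t)\mathbf Q^t(x,\cdot)$. If*
$$
\mathrm H(\mu_x,\mu_y)\le\frac1{400\sqrt R}\qquad\text{whenever }x\sim y, \tag{8}
$$
*then $G$ is hyperbolic. If, in addition, $\mathbf Q$ has an absorbing vertex, then $\delta(G)\le C_0R\log_2(2R)$, where $C_0\ge1$ is an absolute constant.*

The proof has three steps. A martingale estimate shows that, under (8), the densities evolve almost deterministically. Two such trajectories attract each other as soon as their densities overlap. This attraction makes geodesic triangles thin.

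**Theorem 3 (necessity).** *Let $G$ be finite, let $\mathbf Q$ be any local operator with an absorbing vertex, and let $1/2<\alpha\le1$. Then, for an absolute constant $c>0$,*
$$
\Lambda_\alpha\ge c\left(\frac{\delta}{\log(2+\delta)}\right)^{\alpha-1/2}.
$$

Theorems 1, 2 and 3 are proved in Appendices B, C and D. They immediately give the following characterization.

**Corollary 1.** *(i) Suppose that $G$ carries an $(m,p)$-regular diffusion operator, as every graph of bounded degree does. Either $G$ is hyperbolic and the rooted operator has $\eta(T)=O(1/T)$, or $G$ is not hyperbolic and every local operator has $\eta(T)>1/(400\sqrt T)$ for every $T\ge1$.*

*(ii) Fix $m$, $p$ and $\alpha\in(1/2,1]$. On a family of finite graphs with $(m,p)$-regular diffusion operators and arbitrary roots, the rooted HDD has bounded distortion if and only if the hyperbolicity constants are bounded.*

We add two remarks. First, the absorbing vertex cannot be dropped from the quantitative part of Theorem 2. Deterministic rotation of an arbitrarily long cycle has $\eta(T)\le\pi/T$, by (10) below. Second, the choice of the Hellinger distance by Lin et al. matters: its square controls the martingale estimate, which is the source of the threshold $1/2$. The function $\sinh^{-1}$ in (7) affects only the constants.

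## 6 Examples and Observational Data

### 6.1 The Square Grid

The exponent in Theorem 2 is optimal. Take $\{0,\dots,N\}^2$, or the infinite quadrant, and join vertices at $\ell_\infty$ distance one. At each step, let each positive coordinate independently decrease by one with probability $1/2$. The origin is absorbing.

We show in Appendix D that $\eta(T)\le6/\sqrt T$, although the quadrant is not hyperbolic. For even $N$, the finite grid has $\delta\ge N/2$ and $\Lambda_1\le C\sqrt\delta$. Thus Theorem 3 is optimal at $\alpha=1$, up to its logarithm.

### 6.2 Hierarchical Distance Recovery

Let $(\mathcal T,d_{\mathcal T})$ be a geodesic $\delta_0$-hyperbolic space, such as a metric tree, with a Borel probability measure $\omega$. Fix a bandwidth $r>0$ and constants $L,M\ge1$ and $v,w_0\in(0,1]$. Assume that for every $a\in\mathcal T$,
$$
\omega(B(a,r/16))\ge v,\qquad \omega(B(a,10Lr))\le M\,\omega(B(a,r/16)).
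$$
Draw latent points $\xi_1,\dots,\xi_n$ independently from $\omega$. We observe a symmetric matrix $\mathbf W\in[0,1]^{n\times n}$ such that
$$
\mathbf W(i,j)\ge w_0\ \text{ if }d_{\mathcal T}(\xi_i,\xi_j)\le r,\qquad 
\mathbf W(i,j)=0\ \text{ if }d_{\mathcal T}(\xi_i,\xi_j)>Lr.
$$
Within these constraints, the affinities may be adversarial. Join $i\ne j$ when $\mathbf W(i,j)>0$, and define $\mathbf P$ by (2).

**Theorem 4.** *In this setting, let $0<\beta<1$ and $n\ge8v^{-1}\log(2/(v\beta))$. With probability at least $1-\beta$, the graph is connected and, for every root, every $0<\alpha\le1$ and all $i,j$, the rooted HDD satisfies*
$$
\frac12\left(\frac{d_{\mathcal T}(\xi_i,\xi_j)}{Lr}\right)^\alpha\le D_\alpha(i,j)\le C\left(1+\frac{d_{\mathcal T}(\xi_i,\xi_j)}{r}\right)^\alpha .
$$
*The constant $C$ depends only on $\alpha$, $L$, $M$, $w_0$ and an upper bound for $\delta_0/r$.*

Thus distances above the bandwidth are recovered with constants independent of the sample size and of the depth of the hierarchy. The proof is in Appendix E.

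## 7 Conclusion

For regular diffusion operators and exponents above $1/2$, the rooted HDD recovers graph distances uniformly exactly when the graphs are uniformly hyperbolic. The underlying reason is a gap between the Hellinger rates $T^{-1/2}$ and $T^{-1}$. We have not determined whether the converse holds for $\alpha\le1/2$. Our upper bound on the distortion is exponential in $\delta$, while the lower bound is polynomial. The results are theoretical, and we have not evaluated the method on data.

## A Proof of Proposition 1

For $0\le s\le2\sqrt2$ we have $s/2\le\sinh^{-1}s\le s$. Therefore
$$
2\sum_TT^\alpha\mathrm H_T\le D_\alpha\le4\sum_TT^\alpha \mathrm H_T, \tag{9}
$$
where $T\in\{1,2,4,\dots,2^K\}$ and the sums are replaced by maxima when $\alpha=1$.

Let $d=d(x,y)\ge1$, and take the largest power of two $T$ with $2T-1\le d$. Then $d/4<T\le2^K$. The two densities at this scale have disjoint supports, so $D_\alpha\ge2\sqrt2(d/4)^\alpha\ge d^\alpha/2$.

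For the upper bounds, the triangle inequality gives $\mathrm H_T\le\min\{\sqrt2,Bd/T\}$. This proves $D_1\le4Bd$. For $\alpha<1$, split (9) at $T=Bd$ and sum the two geometric series, as in Leeb & Coifman (2016). ∎

## B Recovery on Hyperbolic Graphs: Proof of Theorem 1

### B.1 Shift Couplings

A *shift coupling* from $x,y$ consists of $\mathbf Q$-walks $X,Y$ started at $x,y$ and finite random times $S,S'$ such that $X_{S+t}=Y_{S'+t}$ for all $t\ge0$ (Aldous & Thorisson, 1993).

**Lemma B.1.** *For every shift coupling, $\mathrm H_T(x,y)\le\sqrt2\,\pi\,\|S+S'\|_{L^2}/T$.*

*Proof.* Extend $w=w_T$ by zero to $\mathbb Z$. The vector $\sqrt w$ is the first Dirichlet eigenvector of a path with $T$ vertices, with eigenvalue $4\sin^2(\pi/(2T+2))\le\pi^2/T^2$. By the triangle inequality,
$$
\big\|\sqrt w-\sqrt{w(\cdot-s)}\big\|_2\le\pi|s|/T\qquad(s\in\mathbb Z). \tag{10}
$$
In particular, $\sum_{t<s}w(t)\le\pi^2s^2/T^2$ for $s\ge0$.

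Fix the two paths, and match their common parts. The squared Hellinger distance between $\sum_tw(t)e_{X_t}$ and $\sum_tw(t)e_{Y_t}$, where $e_z$ is the unit mass at $z$, is at most
$$
\sum_{t<S}w(t)+\sum_{t<S'}w(t)+\sum_{t\ge0}\Big(\sqrt{w(S+t)}-\sqrt{w(S'+t)}\Big)^2\le\frac{2\pi^2(S+S')^2}{T^2}.
$$
Take expectations and use the convexity of $\mathrm H^2$. ∎

For the rest of this appendix, $\mathbf Q$ is the rooted operator. If $x_0,\dots,x_{t-1}\ne o$, then
$$
\prod_{i<t}\mathbf Q(x_i,x_{i+1})=2^{-t}\frac{h(x_t)}{h(x_0)}\prod_{i<t}\mathbf P(x_i,x_{i+1}). \tag{11}
$$
Summing over paths that end at $o$ shows that the $\mathbf Q$-walk reaches $o$ almost surely.

*Proof of Theorem 1(a).* Let $y$ be the parent of $x$, and let $S$ be the hitting time of $y$ from $x$. The step at time $S$ goes from $x$ to $y$, so the $\mathbf P$-probability of $\{S=t\}$ is at most $\mathbf P(x,y)$. By (11), its $\mathbf Q$-probability is at most $2^{1-t}\mathbf Q(x,y)\le2^{1-t}$. Since $S$ is almost surely finite, $\mathbb ES^2\le12$. Apply Lemma B.1 with $Y_t=X_{S+t}$ and $S'=0$, and note that $\pi\sqrt{24}<16$. ∎

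### B.2 The Rooted Walk Follows Geodesics

Assume the hypotheses of part (b). Let $b\ge1$ be the least integer with $2^{-b}\le p2^{1-m}$, and let $\sigma=\lceil\delta\rceil+1$. Probabilities below refer to the $\mathbf Q$-walk.

**Lemma B.2.** *For all $x$, all $y\ne o$, all $r\ge0$ and all times $t$,*
$$
h(y)\le2^{b\,d(x,y)}h(x), \tag{12}
$$
$$
\mathbb P_x(X_t\ne o,\ d(x,X_t)\le r)\le2^{br-t}, \tag{13}
$$
$$
\mathbb P_x(X_t\ne o)\le2^{b(d(x,o)+1)-t}. \tag{14}
$$

*Proof.* Put $d=d(x,y)$ and $\ell=(m-1)d+1$. Iterating (3) along a geodesic gives
$$
\mathbf P^\ell(x,\cdot)\ge p^d\,\mathbf P(y,\cdot). \tag{15}
$$
We have $h\ge\frac12\mathbf Ph$ everywhere, with equality at $y$. Hence
$$
h(x)\ge2^{-\ell}\mathbf P^\ell h(x)\ge2^{1-\ell}p^dh(y)\ge2^{-bd}h(y).
$$
For $z\ne o$, (11) gives $\mathbf Q^t(x,z)\le2^{-t}\mathbf P^t(x,z)h(z)/h(x)$. Together with (12), this proves (13). A walk from $z\ne o$ visits a neighbor of $o$ before it visits $o$, so $h(z)\le\max_{y\sim o}h(y)$. Applying (12) to these neighbors proves (14). ∎

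The next lemma is a form of Ancona's inequality; compare Gekhtman et al. (2021). We prove it to obtain a radius linear in $\delta$ without a degree bound.

**Lemma B.3.** *There are numbers $\varepsilon_J\to0$, depending only on $b$, with the following property. If $(x|o)_z\le\sigma$ and $J\ge1$ is an integer, then the walk from $x$ avoids $B(z,J\sigma)$ with probability at most $\varepsilon_J$.*

*Proof.* If $x=o$, then $d(x,z)\le\sigma$ and the claim is trivial. Assume $x\ne o$.

Let $\theta(u,v)=2^{-(u|v)_z/2\sigma}$. By (1), the value of $\theta$ at the ends of a chain with at most three links is at most twice the largest value on a link. It follows that, for $N\ge1$,
$$
\theta(u_0,u_N)\le2\sum_{i<N}\theta(u_i,u_{i+1}). \tag{16}
$$
Indeed, choose a link such that the sums before it and after it are each at most half of the total, and apply induction to each nonempty side. This is the chain argument of Frink (1937).

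Take $u_i=X_{i\sigma}$, and let $N$ be the first index with $u_N=o$. We have $\theta(x,o)\ge2^{-1/2}$ and $(u_i|u_{i+1})_z\ge d(z,u_i)-\sigma$. Thus (16) gives
$$
\sum_{i<N}2^{-d(z,u_i)/2\sigma}\ge\frac14. \tag{17}
$$
For an integer $j\ge1$, consider the indices $i<N$ with $u_i\in B(z,j\sigma)$. By the Markov property at the first such index and (13), their expected number is at most
$$
\sum_{i\ge0}\min\{1,2^{\sigma(2bj-i)}\}\le2bj+2.
$$
If the walk avoids $B(z,J\sigma)$, every term in (17) comes from outside that ball. Markov's inequality bounds the probability of this event by $\varepsilon_J=4\sum_{j>J}(2bj+2)2^{-(j-1)/2}$. ∎

### B.3 Construction of the Coupling

Fix an integer $J=J(b)\ge1$ with $2(\varepsilon_J+2^{1-J})\le(18b)^{-2}$, and put $\rho=2J\sigma$. We extend two walks in rounds, each on its own clock. Conditionally on the past, each extension is a $\mathbf Q$-walk stopped at a bounded stopping time, so both marginals are $\mathbf Q$-walks. If their positions agree at the end of a round, they continue together forever. Below, $x,y$ are the current positions and $d=d(x,y)$.

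**Contraction.** Suppose $d>\rho$. Take $z\in[o,x]$ with $d(o,z)=\lfloor(x|y)_o\rfloor$. Then $d(x,z)\le d$ and $(x|o)_z=0$. By (1), $(y|z)_o\ge d(o,z)-\delta$, so
$$
(y|o)_z=d(o,z)-(y|z)_o\le\delta.
$$
Thus Lemma B.3 applies to both walks.

Run each walk until it enters $B(z,J\sigma)$ or has made $4bd$ steps. Just before a first entry into this ball, the walk is not at $o$ and is within $2d+J\sigma+1\le3d$ of its starting point. By (13), a first entry later than time $4bd$ has probability at most $2^{1-bd}\le2^{1-J}$. So the new distance is at most $\rho$, except with probability at most $(18b)^{-2}$.

The round uses at most $8bd$ steps in total and always ends at distance at most $9bd$. Repeat it until the distance is at most $\rho$. By Minkowski's inequality, the total number of steps has $L^2$ norm at most
$$
\sum_{i\ge0}8bd\,(9b)^i(18b)^{-i}=16bd. \tag{18}
$$

**Merging.** Suppose $1\le d\le\rho$, and put $\ell=(m-1)d+1\le m\rho$. If $d(x,o)>m\rho$, then $y\ne o$ and no path of length $\ell$ from $x$ meets $o$. By (11), (15) and (12),
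$$
\mathbf Q^\ell(x,\cdot)\ge2^{1-\ell}p^d\,\frac{h(y)}{h(x)}\,\mathbf Q(y,\cdot)\ge2^{-2b\rho}\,\mathbf Q(y,\cdot).
$$
We can therefore couple $\ell$ steps of the first walk with one step of the second so that their endpoints agree with probability at least $q=2^{-2b\rho}$.

If $d(x,o)\le m\rho$, run each walk for $b(m+2)\rho+2$ steps. By (14), both end at $o$ with probability at least $1/2\ge q$.

*Proof of Theorem 1(b).* Start from adjacent vertices. A cycle consists of one merging attempt followed, if necessary, by contraction. The attempt uses at most $C_{m,p}\rho$ steps and ends at distance at most $C_{m,p}\rho$. By (18), the number of steps in a cycle has conditional $L^2$ norm at most $C'_{m,p}\rho$. Each cycle succeeds with conditional probability at least $q$. Hence
$$
\|S+S'\|_{L^2}\le C'_{m,p}\,\rho\sum_{i\ge0}(1-q)^{i/2}\le2C'_{m,p}\,\rho\,2^{2b\rho}.
$$
Since $\rho\le4J(\delta+1)$, Lemma B.1 gives the bound on $\eta$. In both parts of the theorem, the distortion bounds follow from Proposition 1. ∎

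## C The Hellinger Gap: Proof of Theorem 2

Assume (8). Put $\eta_0=1/(400\sqrt R)$ and $\varepsilon=1/100$. Distances between probability measures are measured in total variation unless stated otherwise. All times are integers.

### C.1 Almost Deterministic Evolution

The first lemma plays the role of the chain rule in entropy arguments such as those of Benjamini et al. (2015). It avoids logarithms, so it needs no lower bound on the entries of $\mathbf Q$.

**Lemma C.1.** *For every $x$ and $0\le t\le R$,*
$$
\mathbb E_x\,\mathrm{TV}(\mu_{X_t},\mu_x\mathbf Q^t)\le\varepsilon.
$$

*Proof.* The matrix with rows $\mu_x$ is a polynomial in $\mathbf Q$, so it commutes with $\mathbf Q$. Thus $M_j=\mu_{X_j}\mathbf Q^{t-j}$, for $0\le j\le t$, is a martingale of finitely supported probability measures.

Given $X_j$, any two possible values of $X_{j+1}$ are at distance at most two. The corresponding values of $M_{j+1}$ are within Hellinger distance $2\eta_0$, and $M_j$ is their average. By convexity, $\mathrm H^2(M_{j+1},M_j)\le4\eta_0^2$.

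Consider the triangular discrimination
$$
\chi(\mu,\nu)=\sum_z\frac{(\mu(z)-\nu(z))^2}{\mu(z)+\nu(z)},
$$
with $0/0=0$. It satisfies $\mathrm H^2\le\chi\le2\mathrm H^2$, and Cauchy–Schwarz gives $\mathrm{TV}^2\le\chi/2$.

For $a>0$, let $\Psi_a(u)=(u-a)^2/(u+a)=u-3a+4a^2/(u+a)$. For $u,v\ge0$,
$$
\Psi_a(v)-\Psi_a(u)-\Psi_a'(u)(v-u)=\frac{4a^2(v-u)^2}{(u+a)^2(v+a)}\le\frac{4(v-u)^2}{u+v}.
$$
Apply this with $a=M_0(z)$, $u=M_j(z)$ and $v=M_{j+1}(z)$. The linear term has expectation zero. Coordinates with $M_0(z)=0$ vanish almost surely at all times. Summing over $z$ and $j$ gives
$$
\mathbb E\,\chi(M_t,M_0)\le4\sum_{j<t}\mathbb E\,\chi(M_{j+1},M_j)\le32\,t\eta_0^2.
$$
Therefore $\mathbb E\,\mathrm{TV}(M_t,M_0)\le4\sqrt t\,\eta_0\le\varepsilon$. ∎

By Lemma C.1, for each $x$ we can choose a vertex $\Phi(x)$ with
$$
\mathbf Q^R(x,\Phi(x))>0,\qquad \mathrm{TV}(\mu_{\Phi(x)},\mu_x\mathbf Q^R)\le\varepsilon.
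$$
For $t=jR+i$ with $j\ge0$ and $0\le i<R$, define
$$
\gamma_x(t)=\Phi^j(x),\qquad \nu_x(t)=\mu_{\Phi^j(x)}\mathbf Q^i.
$$
We call $\Gamma_x=\{\nu_x(t):t\ge0\}$ the *track* of $x$. Tracks have three properties.

- **(T1)** $\mathrm{TV}(\nu_x(t)\mathbf Q^s,\nu_x(t+s))\le\varepsilon\lceil s/R\rceil$ and $d(\gamma_x(t),\gamma_x(t+s))\le R\lceil s/R\rceil$ for $s\ge0$. Errors and jumps occur only at multiples of $R$.
- **(T2)** Each $\nu_x(t)$ is within $\varepsilon$ of $\mu_u$ for some vertex $u$, by Lemma C.1.
- **(T3)** If $\mathrm{TV}(\nu_x(t),\nu_y(t'))<1$, then $d(\gamma_x(t),\gamma_y(t'))\le4R$. Indeed, $\nu_x(t)$ is supported in $B(\gamma_x(t),2R)$.

### C.2 Overlapping Tracks Attract

**Lemma C.2.** *Suppose that $\mathrm{TV}(\nu_x(t),\nu_y(t'))\le3/4$. For every $s\in[R,3R]$, there is $s'$ with $|s'-s|\le R$ such that*
$$
\mathrm{TV}(\nu_x(t+s),\nu_y(t'+s'))\le1/4.
$$

*Proof.* By (T2), choose $\mu_u$ and $\mu_v$ within $\varepsilon$ of $\nu_x(t)$ and $\nu_y(t')$, respectively. Then $\mathrm{TV}(\mu_u,\mu_v)\le4/5$, so the measure $\min\{\mu_u,\mu_v\}$ has mass at least $1/5$.

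Let $g_u(z)=\min_{0\le i\le R}\mathrm{TV}(\mu_z,\mu_u\mathbf Q^i)$. By Lemma C.1,
$$
\sum_z\mu_u(z)g_u(z)\le\sum_iw(i)\,\mathbb E_u\mathrm{TV}(\mu_{X_i},\mu_u\mathbf Q^i)\le\varepsilon.
$$
The same holds for $v$. Averaging against $\min\{\mu_u,\mu_v\}$, we find a vertex $z$ with $g_u(z)+g_v(z)\le10\varepsilon$. Hence there are $i,i'\in[0,R]$ with
$$
\mathrm{TV}(\nu_x(t)\mathbf Q^i,\nu_y(t')\mathbf Q^{i'})\le12\varepsilon.
$$
Apply $\mathbf Q^{s-i}$ and set $s'=s-i+i'\in[0,4R]$. By (T1), the required distance is at most $12\varepsilon+3\varepsilon+4\varepsilon<1/4$. ∎

Let $a(x,y)$ be the first time $t$ at which $\nu_x(t)$ is within $1/2$ of some element of $\Gamma_y$. Repeated use of Lemma C.2 gives
$$
\nu_x(t)\text{ is within }1/4\text{ of an element of }\Gamma_y\quad\text{for all }t\ge a(x,y)+R. \tag{19}
$$
Define $\mathcal A(x,y)=\{\gamma_x(t):0\le t\le a(x,y)\}$.

**Lemma C.3.** *All the times $a(x,y)$ are finite, and $\mathcal A(x,y)=\{x\}$ when $d(x,y)\le1$. For all $x,y,z$, the set $\mathcal A(x,z)$ lies in the $6R$-neighborhood of $\mathcal A(x,y)\cup\mathcal A(y,z)$.*

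*Proof.* If $d(x,y)\le1$, then $a(x,y)=0$ by (8).

Suppose that $a(x,y)$ and $a(y,z)$ are finite. Iterating Lemma C.2 with $s=2R$ gives pairs $(t,t')$ with $\mathrm{TV}(\nu_x(t),\nu_y(t'))\le1/4$ and $t'$ arbitrarily large. By (19) for the pair $(y,z)$, the time $a(x,z)$ is finite. Induction along paths proves finiteness for all pairs.

Now let $t\le a(x,z)$. If $t\le a(x,y)+R$, then $\gamma_x(t)$ is within $R$ of $\mathcal A(x,y)$. Otherwise, (19) shows that $\nu_x(t-1)$ is within $1/4$ of some $\nu_y(t')$. If $t'\ge a(y,z)+R$, another use of (19) would give $a(x,z)\le t-1$, a contradiction. So $t'<a(y,z)+R$. By (T1) and (T3), $\gamma_x(t)$ is within $R+4R+R$ of $\mathcal A(y,z)$. ∎

### C.3 From Tracks to Geodesics

The next argument adapts the "guessing geodesics" criterion of Masur & Schleimer (2013) and Bowditch (2014). We give the details because $\mathcal A(x,y)$ need not reach $y$.

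**Lemma C.4.** *There is $E_0\le CR\log_2(2R)$, with $C$ absolute, such that $\mathcal A(x,y)$ lies in the $E_0$-neighborhood of every geodesic $[x,y]$.*

*Proof.* By bisection and Lemma C.3, $\mathcal A(x,y)$ lies within $6R\lceil\log_2\ell\rceil$ of a geodesic $[x,y]$ of length $\ell\ge1$.

Fix a geodesic. Let $E$ be the maximum of $d(u,[x,y])$ over its subsegments $[x,y]$ and over $u\in\mathcal A(x,y)$. Choose $x,y,u$ attaining this maximum, and let $z\in[x,y]$ be closest to $u$. Choose $x'\in[x,z]$ and $y'\in[z,y]$ at distance $2E+12R+1$ from $z$, using the endpoint instead when it is closer than this.

By Lemma C.3, $u$ is within $12R$ of
$$
\mathcal A(x,x')\cup\mathcal A(x',y')\cup\mathcal A(y',y),
$$
where the first set is omitted if $x'=x$ and the last if $y'=y$. If $x'\ne x$, then $d(u,[x,x'])\ge E+12R+1$, so maximality of $E$ gives $d(u,\mathcal A(x,x'))>12R$. The last set is excluded in the same way. The bisection bound for $[x',y']$ now yields
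$$
E\le12R+6R\lceil\log_2(4E+24R+2)\rceil,
$$
which implies $E\le CR\log_2(2R)$. ∎

**Lemma C.5.** *Let $F\subset\mathcal X$, $o\in\mathcal X$ and $M\ge R$. Suppose that $d(\gamma_x(a(x,o)),o)\le M$ for every $x\in F$. Then (1) holds on $F$ with constant at most $C(M+R\log_2(2R))$, with $C$ absolute.*

*Proof.* Let $x\in F$ and $v\in[x,o]$. Along $\mathcal A(x,o)$, the distance to $o$ starts at $d(x,o)$, changes by at most $R$ per step, and ends at most $M$. So some $u\in\mathcal A(x,o)$ satisfies $|d(u,o)-d(v,o)|\le M$. By Lemma C.4, $d(u,v)\le2E_0+M$.

Put $E_1=3E_0+M+6R$. Lemmas C.3 and C.4 give, for every $y$ and all choices of geodesics,
$$
[x,o]\text{ lies in the }E_1\text{-neighborhood of }[x,y]\cup[y,o]. \tag{20}
$$

Take $x,y,z\in F$, and put $g=\min\{(x|y)_o,(y|z)_o\}$. Let $t$ be the largest integer smaller than $g-E_1$. If $t\ge0$, let $x_t,y_t,z_t$ be the points at distance $t$ from $o$ on $[o,x],[o,y],[o,z]$.

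Every point of $[x,y]$ is at distance at least $(x|y)_o>t+E_1$ from $o$. By (20), $x_t$ is therefore within $E_1$ of $[y,o]$, and so $d(x_t,y_t)\le2E_1$. Similarly, $d(y_t,z_t)\le2E_1$. Hence $d(x,z)\le d(x,o)+d(z,o)-2t+4E_1$, which gives
$$
(x|z)_o\ge t-2E_1\ge g-3E_1-1.
$$
The resulting inequality is trivial if $t<0$ or if one of $x,y,z$ equals $o$. Changing the base point in the metric space $F\cup\{o\}$ finishes the proof. ∎

### C.4 Completion of the Proof

Fix a vertex $u$, chosen to be absorbing if there is such a vertex.

**Case 1: the orbit $\{\Phi^j(u)\}_{j\ge0}$ is bounded.** By (T3), Lemma C.5 applies with
$$
F=\mathcal X,\qquad o=u,\qquad M=4R+\sup_jd(u,\Phi^j(u)).
$$
Thus $G$ is hyperbolic. If $u$ is absorbing, then $\Phi(u)=u$ and $M=4R$. This proves the quantitative statement.

**Case 2: the orbit is unbounded.** Its points are then distinct, so they leave every ball by local finiteness. We first show that the track does not return to itself:
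$$
\mathrm{TV}(\nu_u(t),\nu_u(t'))\le3/4\quad\Longrightarrow\quad|t-t'|<3R. \tag{21}
$$
Suppose instead that the two measures are within $3/4$ and $t'\ge t+3R$. Let $\Gamma=\{\nu_u(s):0\le s\le t'+R\}$. By Lemma C.2, each $\nu_u(s)$ with $t'+R<s\le t'+3R$ is within $1/4$ of some $\nu_u(s')$ with $s'\le t+4R\le t'+R$, that is, of an element of $\Gamma$.

If $\nu_u(j)$ is within $1/2$ of $\Gamma$, then Lemma C.2 puts $\nu_u(j+R)$ within $1/4$ of some $\nu_u(s)$ with $s\le t'+3R$. So $\nu_u(j+R)$ is also within $1/2$ of $\Gamma$. Starting from $j=0$ and using (T3), we conclude that the orbit is bounded. This contradiction proves (21).

Fix $x$, and let $o=\Phi^N(u)$, so that $\Gamma_o=\{\nu_u(s):s\ge NR\}$. Put $a=a(x,o)$. The orbit leaves every ball, so (T3) shows that $a\to\infty$ as $N\to\infty$. Take $N$ large enough that $a\ge a(x,u)+2R$.

By (19), $\nu_x(a-R)$ is within $1/4$ of some $\nu_u(s_1)$, and $s_1<NR$ by the minimality of $a$. By Lemma C.2, $\nu_x(a)$ is within $1/4$ of some $\nu_u(s_2)$ with $s_2<NR+2R$. By the definition of $a$, it is also within $1/2$ of some $\nu_u(s)$ with $s\ge NR$. Now (21) gives $s<NR+5R$, and (T1) and (T3) give $d(\gamma_x(a),o)\le9R$.

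For any set $F$ of four vertices, a sufficiently large $N$ therefore allows us to apply Lemma C.5 with $M=9R$. The resulting constant does not depend on $F$, so $G$ is hyperbolic. ∎

## D Proof of Theorem 3 and the Grid Estimates

*Proof of Theorem 3.* We have $2^K\le2\operatorname{diam}G$ and $\alpha>1/2$. Thus (9) gives $D_\alpha\le40(\operatorname{diam}G)^\alpha$. Evaluating at a diametral pair shows that $\min D_\alpha/d^\alpha\le40$. Hence $D_\alpha\le40\Lambda_\alpha$ on edges, and (9) yields
$$
\eta(T)\le20\Lambda_\alpha T^{-\alpha}\qquad(T=1,2,4,\dots,2^K).
$$
If $\delta\le C_0$, the theorem follows from $\Lambda_\alpha\ge1$. Otherwise, let $T$ be the largest power of two with $C_0T\log_2(2T)<\delta$. Then $T\ge c\delta/\log(2+\delta)$, and $T\le\delta\le\operatorname{diam}G\le2^K$. Theorem 2, applied with $R=T$ and $w=w_T$, forces $\eta(T)>1/(400\sqrt T)$. Therefore $\Lambda_\alpha\ge T^{\alpha-1/2}/8000$. ∎

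*The square grid.* Let $f_t$ be the binomial distribution with parameters $(t,1/2)$. We have
$$
f_t(j)+f_t(j-1)=2f_{t+1}(j),\qquad f_t(j)-f_t(j-1)=2f_{t+1}(j)\,\frac{t+1-2j}{t+1}.
$$
Therefore $\mathrm H^2(f_t,f_t(\cdot-1))\le\chi(f_t,f_t(\cdot-1))=2/(t+1)$.

At time $t$, each coordinate of the walk is the positive part of its initial value minus an independent variable with law $f_t$. So adjacent rows of $\mathbf Q^t$ have squared Hellinger distance at most $4/(t+1)$. Since $w_T(t)\le2\pi(t+1)/(T+1)^2$, convexity gives $\eta(T)^2\le8\pi/T\le36/T$.

On the finite grid, (9) now gives $D_1\le24\sqrt{2N}\,d$, so $\Lambda_1\le48\sqrt{2N}$ by Proposition 1. For even $N$, the midpoints of the four sides show that $\delta\ge N/2$. These grids embed isometrically in the quadrant, so the quadrant is not hyperbolic. ∎

## E Proof of Theorem 4

Let $N(a,s)$ be the number of samples in $B(a,s)$. Choose a maximal subset of $\mathcal T$ whose pairwise distances exceed $r/8$. The balls of radius $r/16$ around its points are disjoint, so it has at most $1/v$ points. By Chernoff's bounds, with probability at least $1-2v^{-1}e^{-nv/8}\ge1-\beta$, each of its points $z$ satisfies
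$$
N(z,r/16)\ge\tfrac n2\,\omega(B(z,r/16)),\qquad N(z,10Lr)\le2n\,\omega(B(z,10Lr)).
$$
We work on this event. Every $a\in\mathcal T$ is within $r/8$ of such a point, so
$$
0<N(a,9Lr)\le4M\,N(a,r/4). \tag{22}
$$

**The graph is hyperbolic.** Divide a geodesic between two samples into pieces of length at most $r/2$. Replace each interior division point by a sample within $r/4$ of it. Consecutive samples are then equal or adjacent. Thus the graph is connected, and
$$
\frac{d_{\mathcal T}(\xi_i,\xi_j)}{Lr}\le d(i,j)\le\frac{2d_{\mathcal T}(\xi_i,\xi_j)}r+1. \tag{23}
$$
A geodesic space that embeds quasi-isometrically in a hyperbolic geodesic space is hyperbolic, with a constant depending only on the embedding constants and the hyperbolicity constant of the target (Bridson & Haefliger, 1999, Theorem III.H.1.9). Applied to the target $(\mathcal T,d_{\mathcal T}/r)$, this bounds $\delta(G)$ in terms of $L$ and $\delta_0/r$.

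**The operator is regular.** In this step, implicit constants depend only on $L,M,w_0$. Fix $i$ and put $N_0=N(\xi_i,5Lr)$. For $a\in B(\xi_i,4Lr)$, (22) gives
$$
\frac{N_0}{4M}\le N(a,r/4)\le N(a,Lr)\le N_0.
$$
So $\mathbf S(j,j)\asymp N_0$ whenever $\xi_j\in B(\xi_i,4Lr)$. By (2),
$$
\mathbf P(j,k)\asymp\mathbf W(j,k)/N_0\qquad\text{for all }k\text{ and all }\xi_j\in B(\xi_i,3Lr).
$$

Suppose that $j\sim i$ and $\mathbf P(j,k)>0$. Then $d_{\mathcal T}(\xi_i,\xi_k)\le2Lr$. Divide a geodesic from $\xi_i$ to $\xi_k$ into $m=\lceil4L\rceil$ equal pieces. There are at least $N_0/(4M)$ samples within $r/4$ of each of the $m-1$ interior division points. Any choice of such samples gives a walk inside $B(\xi_i,3Lr)$ whose steps have latent length at most $r$. Therefore
$$
\mathbf P^m(i,k)\gtrsim N_0^{m-1}N_0^{-m}=N_0^{-1}\gtrsim\mathbf P(j,k).
$$
This is (3), with $m$ and $p$ depending only on $L,M,w_0$. The theorem now follows from Theorem 1(b), Proposition 1 and (23). ∎
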